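# ASSOCIATION CAN ACCELERATE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $\{X_n\}$ be a stationary associated sequence with marginal density $f$. We ask whether an estimator $f_n(x)=n^{-1}\sum_{k\le n}\phi_n(x,X_k)$ can be more accurate than it is for independent observations. For every $f$, and every interval $[a,b]$ with positive mass on each side of it, we construct an ergodic sequence of this kind for which the uniform stochastic error is $O(h_n\log n/n)$ in every $L^p$, $p<\infty$, whenever $\phi_n(x,\cdot)$ vanishes outside $[a,b]$ and has total variation at most $h_n$. If $f$ is Hölder of order $s$ on $[a,b]$, a kernel estimator then converges on compact subsets of $(a,b)$ at the rate $(\log n/n)^{s/(s+1)}$, which is faster than $n^{-1/2}$ when $s>1$. On the uniform scale, the covariances of the sequence are $O(k^{-2+\varepsilon})$ for every $\varepsilon>0$. The exponent 2 is critical: under finite variance and covariances $o(k^{-2})$, no kernel estimator has integrated variance $o(1/n)$ on an interval where $f$ is bounded and bounded away from zero. We also construct, separately for each $n$, exchangeable associated samples for which these estimators, if asymptotically unbiased with $h_n=o(n)$, have deviation probabilities at most $e^{-cn}$.

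*Keywords:* Density estimation; associated random variables; discrepancy; covariance decay; exponential rate

*AMS Subject Classification:* 62G07, 60E15, 60G10, 11K38

## 1. INTRODUCTION

A family of random variables is *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance (Esary, Proschan and Walkup, 1967). Let $\{X_n\}$ be a strictly stationary associated sequence with marginal density $f$ and distribution function $F$. We consider the estimators

$$f_n(x)=\frac1n\sum_{k=1}^n\phi_n(x,X_k),\tag{1.1}$$

which include histograms, orthogonal series estimators and the kernel estimators $\phi_n(x,y)=w_n^{-1}K((x-y)/w_n)$.

For independent observations, Földes and Révész (1974) obtained bounds of the form

$$\Pr\Big(\sup_x|f_n(x)-f(x)|>\varepsilon\Big)\le e^{-cn/h_n},\tag{1.2}$$

where $h_n$ plays the role of $1/w_n$. The minimax uniform rate for independent observations and Hölder densities of order $s$ is $(\log n/n)^{s/(2s+1)}$ (Khasminskii, 1978). Dewan and Prakasa Rao (1999) sought to extend (1.2) to associated sequences, on a trimmed interval, by writing $\phi_n(x,\cdot)$ as a difference of two monotone functions. (As stated, their covariance condition (2.15) forces $\operatorname{Var}X_1=0$, and we do not use their theorem.) Other work on kernel estimation under association includes Roussas (1991), Bagai and Prakasa Rao (1995), Masry (2002) and Henriques and Oliveira (2005). The rates in these papers are at best those of independent sampling.

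Here we ask whether association can do *better* than independence. For the average of a monotone function it cannot, since all the covariances are nonnegative. But $f_n(x)$ is a difference of two such averages, and their fluctuations may cancel. We show that away from the ends of the distribution they can cancel almost completely. In the sequence that we construct, the number of observations below $x$ fluctuates on the scale $\sqrt n$, but by the same amount, up to $O(\log n)$, for all $x$ in a prescribed interior interval. We also find the exponent of covariance decay at which rates faster than $n^{-1/2}$ become impossible for kernel estimators.

Fast rates are known under other sampling schemes. Castellana and Leadbetter (1986) obtained the rate $n^{-1/2}$ for processes observed in continuous time. The closest work is that of Ben Abdellah, L'Ecuyer, Owen and Puchhammer (2021), who use stratified and quasi-Monte Carlo points and obtain, for instance, mean integrated squared error $O(n^{-4/3})$ in dimension one. Random sequences of polylogarithmic discrepancy were constructed by Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019). Such designs work by making the points avoid one another. We know of no earlier example that is associated. Ours is a nondecreasing function of independent variables, is stationary, and has summable covariances on the uniform scale.

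Several ideas are borrowed. The merging of lattices in Section 3 is modelled on the van der Corput sequence, and the passage from discrepancy to estimation is Koksma's inequality (see Kuipers and Niederreiter, 1974). Section 4 uses the stationary queue of Loynes (1962), run at all levels at once as in the multiclass queues of Ferrari and Martin (2007). The converse uses the orthogonal function method of Roth (1954).

## 2. THE MAIN THEOREMS

For $0<\delta<1/2$ and variables $U_1,\dots,U_n$, put

$$D_n=\sup_I\big|\#\{1\le t\le n:U_t\in I\}-n|I|\big|,$$

where $I$ runs over the subintervals of $[\delta,1-\delta]$. We write $\|\cdot\|_p$ for the $L^p$ norm, $1\le p<\infty$.

**THEOREM 2.1** *For every $\delta\in(0,1/2)$ there is a strictly stationary, ergodic, associated sequence $\{U_t\}$, with uniform marginal distribution on $(0,1)$, such that*

$$\operatorname{Cov}(U_0,U_k)=O(k^{-2+\varepsilon})\quad\text{for every }\varepsilon>0,\tag{2.1}$$

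$$\|D_n\|_p\le C_{p,\delta}\log n\quad\text{for all }p\ge1,\ n\ge2.\tag{2.2}$$

For the estimator (1.1), on a set $J$ of points $x$, we use the following condition.

**(A)** We have $F(a)\ge\delta$ and $F(b)\le1-\delta$. For $x\in J$, the function $\phi_n(x,\cdot)$ vanishes outside $[a,b]$ and has total variation on $\mathbb R$ at most $h_n$.

When $J$ is a compact subset of $(a,b)$ and $w_n\to0$, histograms and compactly supported kernels of bounded variation satisfy the second requirement for large $n$, with $h_n=O(1/w_n)$. The trigonometric series estimator on $[a,b]$ with $m$ terms satisfies it with $h_n=O(m\log m)$.

**COROLLARY 2.2** *Let $f$ be any density and let $X_t=F^{-1}(U_t)$, with $\{U_t\}$ as in Theorem 2.1. Then $\{X_t\}$ is stationary, ergodic and associated, with marginal density $f$, and under* (A)

$$\Big\|\sup_{x\in J}|f_n(x)-Ef_n(x)|\Big\|_p\le C_{p,\delta}\frac{h_n\log n}{n}.\tag{2.3}$$

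*Suppose in addition that $f$ is Hölder of order $s>0$ on $[a,b]$ and that $J\subset(a,b)$ is compact. Let $K$ have compact support, bounded variation, integral one and vanishing moments of the orders $1,\dots,\lceil s\rceil-1$. Then the kernel estimator with $w_n=(\log n/n)^{1/(s+1)}$ satisfies*

$$\Big\|\sup_{x\in J}|f_n(x)-f(x)|\Big\|_p=O\big((\log n/n)^{s/(s+1)}\big).\tag{2.4}$$

*If $f$ is supported by a bounded interval and is bounded away from zero on it, then $\{X_t\}$ also satisfies* (2.1).

The next theorem shows that the exponent in (2.1) cannot be improved.

**THEOREM 2.3** *Let $\{X_t\}$ be a strictly stationary associated sequence with finite variance, whose marginal density is bounded and bounded away from zero on an open interval $J$. Suppose that*

$$\operatorname{Cov}(X_0,X_k)=o(k^{-2}).\tag{2.5}$$

*Then every kernel estimator with $K\in L^1(\mathbb R)$, $\int K=1$ and $w_n\to0$ satisfies*

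$$\liminf_{n\to\infty}\ n\int_J\operatorname{Var}f_n(x)\,dx>0.\tag{2.6}$$

The last theorem concerns the exponent in (1.2).

**THEOREM 2.4** *For every $\delta\in(0,1/2)$ there is a $c>0$ with the following property. For each large $n$ there is an exchangeable associated vector $(U_1,\dots,U_n)$, with uniform marginals, such that $\Pr(D_n>3)\le e^{-cn}$. Let $X_t=F^{-1}(U_t)$. If* (A) *holds with $h_n=o(n)$, and $Ef_n\to f$ uniformly on $J$, then for every $\varepsilon>0$ and all large $n$*

$$\Pr\Big(\sup_{x\in J}|f_n(x)-f(x)|>\varepsilon\Big)\le e^{-cn}.\tag{2.7}$$

*Remarks 2.5* (a) The sequence $\{U_t\}$ depends only on $\delta$. Thus (2.4) holds uniformly over Hölder balls of densities with $F(a)\ge\delta$ and $F(b)\le1-\delta$.

(b) Trimming is necessary. Association gives $\operatorname{Var}\#\{t\le n:U_t\le x\}\ge nx(1-x)$, so (2.2) is false for $\delta=0$.

(c) The order of the exponent in (2.7) is optimal when $\varepsilon<\sup_Jf$. For any associated sample, all the observations exceed $b$ with probability at least $(1-F(b))^n$, and then $f_n=0$ on $J$. For an independent sample, a bounded density and a compactly supported kernel, $f_n(x)=0$ already has probability at least $e^{-Cnw_n}$.

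## 3. SOME LEMMAS

In Sections 3 and 4, the positive constants $C,c$ may depend on $\delta$, $\varepsilon$ and the orders of moments, but on nothing else. We start with known facts.

**LEMMA 3.1** (a) (Esary, Proschan and Walkup, 1967) *Independent variables are associated. Association is preserved by nondecreasing functions, by unions of independent families and by limits in distribution.*

(b) (Newman, 1980; see Bulinski and Shashkin, 2007, Chapter 1) *Let $Z=(Z_1,\dots,Z_m)$ be associated and square integrable, and let $g,g'$ have Lipschitz constants $\lambda_i,\lambda_i'$ in the $i$th coordinate. Then*

$$|\operatorname{Cov}(g(Z),g'(Z))|\le\sum_{i,l}\lambda_i\lambda'_l\operatorname{Cov}(Z_i,Z_l).$$

The rest of this section constructs an associated sequence $\{Y_t\}$ of real variables that is very evenly distributed *modulo one*. Section 4 will bring it into $(0,1)$ by a monotone map.

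Let $\xi_s$, $s\in\mathbb Z$, be independent nonnegative integer variables with $\Pr(\xi_s\ge j)=2^{-j}$. Put

$$M_j=\{s:\xi_s\ge j\},\qquad L_j=(j+1)^22^j,\qquad T_j=4L_j+2.$$

A *$j$-cell* is an interval of integers $[s,s')$, where $s<s'$ are consecutive points of $M_j$. The cells are nested, and the $0$-cells are singletons. Let $B_j(t)$ be the $j$-cell containing $t$. A $j$-cell is *short* if it has at most $L_j$ points, and *long* otherwise. For $j\ge1$, it is *good* if it is short and all the $(j-1)$-cells in it are short. The *$j$-pieces* are the short $j$-cells and the one-point subsets of the long $j$-cells.

Let $j\ge1$ and suppose that $B=B_j(t)$ is short. It is a disjoint union of $(j-1)$-pieces $P$, say $k(B)$ of them. Summing over these pieces, define

$$r_t(y)=\sum_{P:\,\min P\le t}\lfloor|P|y\rfloor+\sum_{P:\,\min P>t}\big(\lceil|P|y\rceil-1\big).$$

Then $|B|y-k(B)\le r_t(y)\le|B|y$. Define also

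$$\widehat B=\{s:|s-u|\le L_j\text{ for all }u\in B\},\qquad \nu=\nu(B)=|M_{j-1}\cap\widehat B|+|M_j\cap\widehat B|.$$

We have $B\subset\widehat B$ and $2\le\nu\le T_j$. If $B$ is good, then $k(B)=|M_{j-1}\cap B|\le\nu$. Now put

$$\Psi_{j,t}(y)=\begin{cases}(r_t(y)+\nu^2)/|B|&\text{if }B=B_j(t)\text{ is good},\\ r_t(y)/|B|+\nu-T_j&\text{if it is short but not good},\\ \lfloor y\rfloor-T_j&\text{if it is long}.\end{cases}$$

In these three cases, $\Psi_{j,t}(y)-y$ lies respectively in

$$\Big[\frac{\nu^2-k(B)}{|B|},\frac{\nu^2}{|B|}\Big],\qquad[\nu-T_j-1,\ \nu-T_j],\qquad[-T_j-1,\ -T_j].\tag{3.1}$$

Finally, let $Y_t^{(0)}=0$ and $Y_t^{(j)}=\Psi_{j,t}(Y_t^{(j-1)})$.

**LEMMA 3.2** (a) *For every $j$-piece $B$, the numbers $Y^{(j)}_t$, $t\in B$, reduced modulo one, are $0,1/|B|,\dots,(|B|-1)/|B|$ in some order.*

(b) *$Y_t^{(j)}$ is a nondecreasing function of the variables $\xi_s$ with $|s-t|\le L_j$.*

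*Proof* (a) We use induction on $j$. The claim is clear for $j=0$ and for points of long cells. Let $B$ be a short $j$-cell. Consider the pairs $(y,P)$, where $P\subset B$ is a $(j-1)$-piece and $y\in|P|^{-1}\mathbb Z$. Order them by $y$, breaking ties from left to right in $P$. Attach to $(y,P)$ the integer $r_t(y)$, which is the same for all $t\in P$.

The term of $r_t(y)$ indexed by $P'$ is the largest integer $m$ with $(m/|P'|,P')\le(y,P)$. Hence the attached integer increases by exactly one from each pair to the next. It increases by $|B|$ under $y\mapsto y+1$. By the induction hypothesis, the pairs $(Y_t^{(j-1)},P)$ with $t\in P\subset B$ represent each orbit of this translation exactly once. So the integers $r_t(Y^{(j-1)}_t)$, $t\in B$, form a complete system of residues modulo $|B|$. The definition of $\Psi_{j,t}$ adds the same integer to all of them and divides by $|B|$.

(b) The map $\Psi_{j,t}$ is nondecreasing in $y$ and is determined by the $\xi_s$ with $|s-t|\le L_j$. It remains to show that $\Psi_{j,t}(y)$ does not decrease when one $\xi_s$ is raised by one. This either leaves $M_{j-1}$ and $M_j$ unchanged or adds $s$ to one of them. Assume the latter, and use primes for the new objects, so that $B'\subset B$.

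If $B$ is long, then either $B'$ is long and nothing changes, or $B'$ is short and (3.1) gives the claim. If $B$ is short and $s\notin B$, then $B$, its type and its pieces are unchanged, and $\nu'\ge\nu$.

Suppose that $B$ is short and $s\in B$. Then $B'$ is short, and $\nu'\ge\nu+1$ because $s\in\widehat B\subset\widehat{B'}$. If $B$ is good, so is $B'$, and

$$\frac{\nu'^2-k(B')}{|B'|}\ge\frac{\nu'(\nu'-1)}{|B|}\ge\frac{\nu^2}{|B|}.$$

If $B$ is not good, then $\nu-T_j\le\min(0,\nu'-T_j-1)$. In both cases the claim follows from (3.1). ∎

Write $d_{j,t}=Y_t^{(j)}-Y_t^{(j-1)}$. Let $E_{j,t}$ be the event that $B_j(t)$ is not good or that $M_{j-1}$ has more than $20(j+1)^2$ points in $[t-L_j,t+L_j]$. By (3.1),

$$|d_{j,t}|\le\frac{Cj^4}{|B_j(t)|}1_{E_{j,t}^c}+T_j^2\,1_{E_{j,t}}.\tag{3.2}$$

**LEMMA 3.3** *For all $j\ge1$, $s,t\in\mathbb Z$ and $p\ge2$,*

$$\Pr(E_{j,t}\mid\xi_s)\le Ce^{-cj^2},\qquad\|d_{j,t}\|_p\le Cj^54^{-j/p},\tag{3.3}$$

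$$E(d_{j,t}^2\mid\xi_s)^{1/2}\le Cj^5\big\{2^{-j}+2^{-j/2}(1+|t-s|)^{-1/2}\big\}.\tag{3.4}$$

*Proof* If $B_j(t)$ is not good, then for $i=j$ or $i=j-1$ the window $[t-L_j,t+L_j]$ contains $L_i$ consecutive integers outside $M_i$. Given $\xi_s$, this has probability at most $CL_je^{-j^2}$. The number of points of $M_{j-1}$ in the window is binomial with mean at most $5(j+1)^2$, and conditioning on $\xi_s$ adds at most one point. Chernoff's bound now gives the first assertion.

There are $\ell$ possible positions for a cell of length $\ell$ containing $t$, and each requires two specified points to lie in $M_j$. At most one position has $s$ as one of these points, and then $\ell\ge|t-s|$. Therefore

$$\Pr(|B_j(t)|=\ell)\le\ell4^{-j},\qquad\Pr(|B_j(t)|=\ell\mid\xi_s)\le\ell4^{-j}+2^{-j}1\{\ell\ge|t-s|\}.\tag{3.5}$$

Multiply by $\ell^{-p}\le\ell^{-2}$, sum over $\ell\le L_j$, and use (3.2). ∎

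It follows that $Y_t=\lim_jY_t^{(j)}$ exists almost surely and in every $L^p$. The sequence $\{Y_t\}$ is stationary. It is associated by Lemmas 3.1 and 3.2.

**LEMMA 3.4** *For $p\ge2$, $\varepsilon>0$ and $n,k\ge1$,*

$$\Big\|\sum_{t=1}^n(Y_t-EY_t)\Big\|_p\le C\sqrt n,\qquad\operatorname{Cov}(Y_0,Y_k)\le Ck^{-2+\varepsilon}.\tag{3.6}$$

*Proof* Let $I$ be an interval of at most $2L_j$ integers. We have $\sum_{t\in I}|B_j(t)|^{-1}\le1+|M_j\cap I|$. So (3.2) and (3.3) give $\|\sum_{t\in I}d_{j,t}\|_p\le Cj^6$. Cut $[1,n]$ into consecutive intervals of length $2L_j$, the last possibly shorter. The sums over alternate intervals are independent, and the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum_{t=1}^n(d_{j,t}-Ed_{j,t})\Big\|_p\le Cj^6(1+n/L_j)^{1/2}.$$

Use this for $j\le p\log_2n$, and the bound $Cnj^54^{-j/p}$ for larger $j$. Summing over $j$ proves the first inequality.

For the second, we may assume that $\varepsilon<1/2$. Let $Y_t^{s,u}$ be the value of $Y_t$ when $\xi_s$ is set equal to $u$, and let $\pi_u=\Pr(\xi_s=u)$. Reveal the $\xi_s$ one at a time and expand $Y_0$ and $Y_k$ in martingale differences. Write each conditional covariance as half the expected product of the differences between two independent copies. The Cauchy–Schwarz and Jensen inequalities then give

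$$\operatorname{Cov}(Y_0,Y_k)\le\frac12\sum_s\sum_{u,v}\pi_u\pi_v\,\|Y_0^{s,u}-Y_0^{s,v}\|_2\,\|Y_k^{s,u}-Y_k^{s,v}\|_2.\tag{3.7}$$

Put $r=|t-s|$ and $j(r)=\min\{j\ge1:L_j\ge r\}$, so that $2^{-j(r)}\le C(1+r)^{-1+\varepsilon}$. The variable $Y_t^{(j(r)-1)}$ does not depend on $\xi_s$. Summing (3.4) over $j\ge j(r)$, we obtain

$$\|Y_t^{s,u}-Y_t^{s,v}\|_2\le C(1+r)^{-1+\varepsilon}.$$

Moreover, this difference vanishes if $\max(u,v)<j(r)-1$. In that case $s\notin M_{j-1}$ for all $j\ge j(r)$, so none of the maps $\Psi_{j,t}$ changes.

One of $|s|$ and $|k-s|$ is at least $k/2$. So for each $s$, the pairs $(u,v)$ that contribute to (3.7) have total weight at most $C2^{-j(k/2)}\le Ck^{-1+\varepsilon}$. Hence

$$\operatorname{Cov}(Y_0,Y_k)\le Ck^{-1+\varepsilon}\sum_s(1+|s|)^{-1+\varepsilon}(1+|k-s|)^{-1+\varepsilon}\le Ck^{-2+3\varepsilon}.$$

Since $\varepsilon$ is arbitrary, this proves the lemma. ∎

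For a finite set $S\subset\mathbb Z$, let

$$\Lambda(S)=\sup_A\big|\#\{t\in S:Y_t\bmod1\in A\}-|S||A|\big|,$$

where $A$ runs over the arcs of $\mathbb R/\mathbb Z$. Write $\Lambda_n=\Lambda(\{1,\dots,n\})$.

**LEMMA 3.5** *For $p\ge1$ and $n\ge2$, we have $\|\Lambda_n\|_p\le C\log n$.*

*Proof* The function $\Lambda$ is subadditive over disjoint sets, and $\Lambda(S)\le|S|$. Let $I=\{1,\dots,n\}$. Partition $I$ into those $(j-1)$-cells $P\subset I$, $j\ge1$, whose $j$-cell is not contained in $I$. That $j$-cell is $B_j(e)$ for $e=1$ or $e=n$, and we assign $P$ to such an $e$.

Fix $e$, and write $B_j=B_j(e)$ and $k_j=|M_{j-1}\cap B_j|$. Let $\tau$ be the last $j$ for which $B_j$ is not good, with $\tau=0$ if there is none. It is finite by (3.3). The cells $P$ with $j\le\tau$ contribute at most $|B_\tau|$ in total.

If $j>\tau$, then $P$ is short, so Lemma 3.2(a) applies to it at level $j-1$. For $t\in P$ and $i\ge j$, the cell $B_i(t)=B_i$ is good. By (3.1), the numbers $Y_t-Y_t^{(j-1)}$, $t\in P$, therefore lie in one interval of length $\sum_{i\ge j}k_i/|B_i|$. Thus

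$$\Lambda(P)\le1+|P|\sum_{i\ge j}k_i/|B_i|.$$

For a given $j$ there are at most $k_j$ such cells $P$, and there are none unless $I$ meets $M_{j-1}$. So the total contribution of the cells assigned to $e$ is at most

$$|B_\tau|+\sum_{j\ge1}k_j\Big(1\{I\cap M_{j-1}\ne\emptyset\}+\frac{|I\cap B_j|}{|B_j|}\Big).\tag{3.8}$$

Since $\|\,|B_j|\,\|_{2p}\le C2^j$, Hölder's inequality and (3.3) give

$$\|\,|B_\tau|\,\|_p\le1+C\sum_j2^j\Pr(E_{j,e})^{1/(2p)}\le C.$$

Each point of $M_{j-1}$ belongs to $M_j$ independently with probability $1/2$. So $k_j$ is a sum of two geometric variables, and $\|k_j\|_{2p}\le C$.

Now let $2^j>n$. The indicator in (3.8) is nonzero with probability at most $2n2^{-j}$. By (3.5), the ratio in (3.8) is at most $(n2^{-j})^{1/2}$ outside an event of probability at most $n2^{-j}$. Hence, for every $j$, the $j$th term of the sum has $L^p$ norm at most $C\min\{1,(n2^{-j})^{1/(2p)}\}$. These bounds sum to $O(\log n)$. ∎

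## 4. PROOF OF THEOREM 2.1

Add a constant to the $Y_t$ so that $EY_t=1/2$. This affects neither (3.6) nor $\Lambda_n$. Reduction modulo one is not monotone, so we replace it by two queues. The first postpones the part of an input that exceeds one, and the second postpones the part below zero.

For $0<x<1$, let $\alpha_t(x)=\lceil Y_t-x\rceil$. If $x<y$, then

$$\alpha_t(x)-\alpha_t(y)=1\{Y_t\bmod1\in(x,y]\}.\tag{4.1}$$

Also $\alpha_t(x)=Y_t-x+\langle x-Y_t\rangle$, where $\langle\cdot\rangle$ is the fractional part. The level sets of $z\mapsto\langle x-z\rangle$ are arcs, so $|\sum_{t\le n}(\langle x-Y_t\rangle-1/2)|\le\Lambda_n$. By Lemmas 3.4 and 3.5, for every $p$,

$$\Big\|\sum_{t=1}^n\{\alpha_t(x)-(1-x)\}\Big\|_p\le C\sqrt n,\tag{4.2}$$

uniformly in $x$. In particular $E\alpha_t(x)=1-x$.

Suppressing $x$, and taking empty sums to be zero, define

$$Q_t=\sup_{l\ge0}\sum_{i=0}^{l-1}(\alpha_{t-i}-1),\qquad\beta_t=\min(1,\ \alpha_t+Q_{t-1}),\tag{4.3}$$

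$$R_t=\sup_{l\ge0}\sum_{i=0}^{l-1}(-\beta_{t-i}),\qquad\gamma_t=\max(0,\ \beta_t-R_{t-1}).\tag{4.4}$$

Put $\eta=\delta/2$ and let $x\in[\eta,1-\eta]$. By (4.2) and Markov's inequality, the $l$th sum in (4.3) is positive with probability at most $Cl^{-q}$, for any prescribed $q$. Its positive part is at most its deviation from its mean. Hence, by (4.2) and Hölder's inequality, all moments of $Q_t$ are finite, uniformly in these $x$.

The recursion $Q_t=\max(0,Q_{t-1}+\alpha_t-1)$ gives $\beta_t=\alpha_t+Q_{t-1}-Q_t$. So (4.2) also holds for $\beta_t$, and the same two conclusions follow for the sums in (4.4) and for $R_t$. The recursion $R_t=\max(0,R_{t-1}-\beta_t)$ gives $\gamma_t=\beta_t-R_{t-1}+R_t$. Therefore

$$\sum_{t=1}^n\gamma_t=\sum_{t=1}^n\alpha_t+Q_0-Q_n+R_n-R_0,\qquad E\gamma_t(x)=1-x.\tag{4.5}$$

The argument applies to any compact subinterval of $(0,1)$, so (4.5) holds for every $x\in(0,1)$.

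All these variables are integers, and $\gamma_t\in\{0,1\}$. The variables $Q_t,\beta_t,\gamma_t$ are nondecreasing functions of the sequence $\alpha$, while $R_t$ is a nonincreasing one. In particular $\gamma_t(x)$ is nonincreasing in $x$. Put

$$V_t=\int_0^1\gamma_t(x)\,dx.$$

Then $\{V_t>x\}\subset\{\gamma_t(x)=1\}\subset\{V_t\ge x\}$. So $V_t$ is uniform on $(0,1)$, and almost surely $\gamma_t(x)=1\{V_t>x\}$ for all rational $x$. By (4.1) and (4.5), for rational $x<y$ in $[\eta,1-\eta]$,

$$\big|\#\{t\le n:x<V_t\le y\}-n(y-x)\big|\le\Lambda_n+Q_0(\eta)+Q_n(\eta)+R_0(1-\eta)+R_n(1-\eta).\tag{4.6}$$

Approximation from inside and outside extends this bound to every subinterval of $[\delta,1-\delta]$. The right side has $L^p$ norm at most $C\log n$.

Near $x=0$ and $x=1$ the queues have long memory. To obtain (2.1), we therefore modify $V_t$ outside $[\delta,1-\delta]$. Let $W_t$ and $W_t'$ be uniform on $[\eta,\delta]$ and $[1-\delta,1-\eta]$ respectively, independent of each other, over $t$, and of $\xi$. Put

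$$Z_t=\min\{W'_t,\max(W_t,V_t)\},\qquad U_t=\Phi(Z_t),$$

where $\Phi$ is the distribution function of $Z_t$. Explicitly, $\Phi(z)=z\Pr(W_0\le z)$ for $z\le\delta$, $\Phi(z)=z$ on $[\delta,1-\delta]$, and $\Phi(z)=1-(1-z)\Pr(W_0'>z)$ for $z\ge1-\delta$. Thus $\Phi$ has Lipschitz constant at most 3, and $U_t$ is uniform.

Almost surely, $U_t=V_t$ whenever either of them lies in $[\delta,1-\delta]$. So (4.6) proves (2.2). The sequence $\{U_t\}$ is a shift-equivariant function of an i.i.d. sequence, and is therefore stationary and ergodic.

It remains to prove association and (2.1). The variable $U_t$ is a nondecreasing function of $W_t$, $W'_t$ and

$$\widetilde V_t=\min\{1-\eta,\max(\eta,V_t)\}=\eta+\int_\eta^{1-\eta}\gamma_t(x)\,dx.$$

Define $\gamma_t^m$ and $\widetilde V_t^m$ in the same way, but with both suprema in (4.3) and (4.4) restricted to $l\le m$. The bounds on the probabilities that the sums are positive give, for every $q$,

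$$E|\widetilde V_t-\widetilde V_t^m|\le\sup_{\eta\le x\le1-\eta}\Pr\big(\gamma_t(x)\ne\gamma_t^m(x)\big)\le Cm^{-q}.\tag{4.7}$$

Now $\widetilde V^m_t$ is a nondecreasing function of $Y_{t-2m},\dots,Y_t$. By Lemma 3.1(a), the sequences $\{\widetilde V_t\}$ and $\{U_t\}$ are associated.

Changing $Y_s$ by $d$ changes $\alpha_s(x)$ only on a set of $x\in(0,1)$ of measure at most $|d|$. Since $\gamma^m_t\in\{0,1\}$, the function $\widetilde V_t^m$ has Lipschitz constant at most one in each coordinate. Integrating out the $W$'s gives, for $k\ge1$,

$$\operatorname{Cov}(U_0,U_k)=\operatorname{Cov}(g(\widetilde V_0),g(\widetilde V_k)),$$

where $g$ takes values in $[0,1]$ and has Lipschitz constant at most 3. By Lemma 3.1(b) and (4.7),

$$\operatorname{Cov}(U_0,U_k)\le9(2m+1)^2\max_{|l-k|\le2m}\operatorname{Cov}(Y_0,Y_l)+Cm^{-q}.$$

Take $\varepsilon<1/2$, $m=\lceil k^\varepsilon\rceil$ and $q=2/\varepsilon$. By Lemma 3.4, the right side is $O(k^{-2+3\varepsilon})$. This proves (2.1). ∎

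## 5. PROOFS OF THE REMAINING RESULTS

*Proof of Corollary 2.2* Association follows from Lemma 3.1(a). If $I\subset[a,b]$ is an interval, then $\{u:F^{-1}(u)\in I\}$ is a subinterval of $[\delta,1-\delta]$ of length $\Pr(X_1\in I)$.

On $[a,b]$, write $\phi_n(x,\cdot)=g_1-g_2$, where $g_1,g_2$ are nonnegative and nondecreasing, and $g_1(b)+g_2(b)\le h_n$. Each $g_i1_{[a,b]}$ is the integral, over $0<u<g_i(b)$, of the indicator of the interval $[a,b]\cap\{g_i>u\}$. Therefore

$$\sup_{x\in J}|f_n(x)-Ef_n(x)|\le h_nD_n/n.\tag{5.1}$$

This gives (2.3). For the kernel estimator, $h_n=O(1/w_n)$, and Taylor's formula bounds the bias by $O(w_n^s)$. This gives (2.4). Under the last hypothesis of the corollary, $F^{-1}$ is Lipschitz, and Lemma 3.1(b) applies. ∎

*Proof of Theorem 2.3* Suppose that $n\int_J\operatorname{Var}f_n\to0$ along a subsequence. Shrinking $J$, we may assume that $|J|\sup_Jf\le1$. Put

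$$\rho_k=\operatorname{Cov}(X_0,X_k),\qquad N_n(x)=\#\{1\le t\le n:X_t\le x\},$$

$$H_k(x,y)=\operatorname{Cov}(1\{X_0\le x\},1\{X_k\le y\}).$$

The functions $H_k$ are continuous and nonnegative. By Hoeffding's identity, $\iint H_k=\rho_k$. Consequently

$$\Gamma_n(x,y):=\frac1n\operatorname{Cov}(N_n(x),N_n(y))=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)H_k(x,y)$$

increases to the symmetric integrable function $\Gamma=\sum_{k\in\mathbb Z}H_k$.

We first show that $\Gamma$ is almost everywhere constant on $J^2$. Let $u\in C_c^\infty(J)$ have integral zero. Put

$$\psi(y)=\int_y^\infty u(x)\,dx,\qquad\psi_n(y)=\int\psi(y+w_nz)K(z)\,dz.$$

Then $\psi\in C_c^\infty(J)$, and $\sum_{t\le n}\psi_n(X_t)=n\int\psi f_n$ has variance $o(n)$ along the subsequence. Also $\psi_n'\to\psi'$ uniformly and $\sum\rho_k<\infty$. So Lemma 3.1(b) shows that $\sum_{t\le n}(\psi_n-\psi)(X_t)$ has variance $o(n)$. Thus $\int uN_n=\sum_{t\le n}\psi(X_t)$ has variance $o(n)$ along the subsequence.

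For bounded $v$ supported in $J$, the variance of $\int vN_n$ is $O(n)$. The Cauchy–Schwarz inequality now gives $\iint u(x)v(y)\Gamma(x,y)\,dx\,dy=0$. So $\Gamma$ does not depend on $x$, almost everywhere on $J^2$. By symmetry it equals a constant $\sigma^2$ there.

Since $\Gamma_m\le\Gamma$ and $\Gamma_m$ is continuous, we get $\Gamma_m(x,x)\le\sigma^2$ for *every* $x\in J$ and every $m$. Put $\Delta_m=N_m-mF$. For almost all $(x,y)\in J^2$,

$$E(\Delta_m(x)-\Delta_m(y))^2=m\{\Gamma_m(x,x)+\Gamma_m(y,y)-2\Gamma_m(x,y)\}\le2m(\Gamma-\Gamma_m)(x,y).$$

Let $\overline\Delta_m$ be the average of $\Delta_m$ over $J$. Integrating over $J^2$ and using (2.5), we obtain

$$\max_{0\le m<n}E\int_J(\Delta_m-\overline\Delta_m)^2\le\frac2{|J|}\sum_{k\ge1}\min(k,n)\rho_k=o(\log n).\tag{5.2}$$

We contradict this by Roth's method. Let $n=2^q$. For $1\le i\le q$, divide $\{0,\dots,n-1\}$ into consecutive blocks $A$ of size $2^i$, and divide $J$ into $2^{i+1}$ equal intervals $B$. This gives $2nq$ rectangles $A\times B$ in all, each with $|A||B|=|J|/2$. Let $\chi_A$ and $\chi_B$ be $-1$ on the first half and $+1$ on the second half of $A$ and $B$ respectively, and zero elsewhere. The functions $\chi_A(m)\chi_B(x)$ are orthogonal, with squared norm $|J|/2$. They are also orthogonal to every function of $m$ alone.

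With probability at least $1-|A||B|\sup_Jf\ge1/2$, no $t\in A$ has $X_t\in B$. On this event every function $1\{t\le m\}1\{X_t\le x\}$ is orthogonal to $\chi_A\chi_B$. Hence, on this event,

$$\Big|\sum_m\int_J(\Delta_m-\overline\Delta_m)\chi_A(m)\chi_B\Big|=\frac{|A|^2}4\int F\chi_B\ge\frac{|J|^2}{64}\inf_Jf.$$

Bessel's inequality gives $\sum_{m<n}E\int_J(\Delta_m-\overline\Delta_m)^2\ge cnq$, with $c>0$ independent of $q$. This contradicts (5.2). ∎

*Proof of Theorem 2.4* Let $G$ have the logistic law $\Pr(G>z)=1/(1+2^z)$. Call a function $g$ *coarsely increasing* if $g(z')\ge g(z)$ whenever $z'\ge z+1$. We claim that two bounded, measurable, coarsely increasing functions of $G$ have nonnegative covariance.

By passing to level sets, it suffices to consider indicators of sets $A,B$, neither of them empty or equal to $\mathbb R$. Their infima are finite, and we may assume that $z=\inf A\le\inf B$. If $\inf B\ge z+1$, then $B\subset A$ up to one point, and the claim is clear. Otherwise both sets contain $(z+2,\infty)$ and are disjoint from $(-\infty,z)$. Put $u=\Pr(G<z)\Pr(G>z+2)\le1/4$. A direct computation gives $\Pr(z\le G\le z+2)=3u$. So the covariance equals

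$$\Pr(A\cap B)\Pr(A^c\cap B^c)-\Pr(A\setminus B)\Pr(B\setminus A)\ge u-(3u/2)^2\ge0.$$

Now take independent copies $G_1,\dots,G_n$ of $G$, and independent uniform variables $W_1,\dots,W_n$ on $(0,1)$. Put

$$S=\sum_{j=1}^nG_j,\qquad Z_t=\#\{j:G_j<G_t\}+\lfloor S\rfloor+W_t.$$

Raising $G_j$ by at least one raises $\lfloor S\rfloor$ by at least one and lowers each rank by at most one. So any bounded nondecreasing function of $(Z_1,\dots,Z_n)$ is coarsely increasing in each $G_j$ and nondecreasing in each $W_j$. These properties survive integration over any of the variables. Conditioning on one variable at a time, as in the usual proof that independent variables are associated, shows that $(Z_t)$ is associated. It is clearly exchangeable. Put $U_t=\Phi_n(Z_t)$, where $\Phi_n$ is the distribution function of $Z_1$.

By Chernoff's bound, $\theta_n=\Pr(|S|>\delta n/4)\le e^{-cn}$. The ranks form a uniform random permutation, independent of $S$. So the density of $Z_1$ at $z$ is

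$$n^{-1}\Pr(\lfloor z\rfloor-n<\lfloor S\rfloor\le\lfloor z\rfloor)\le1/n.$$

Let $n$ be large and put $T=[\delta n/2,\ n-\delta n/2]$. On $T$ the density is at least $(1-\theta_n)/n$. Since $\lfloor S\rfloor\le Z_1\le\lfloor S\rfloor+n$, each side of $T$ carries mass at most $\theta_n+3\delta/4+1/n<\delta$. Thus the preimage under $\Phi_n$ of an interval $I\subset[\delta,1-\delta]$ is an interval $I'\subset T$, and

$$0\le|I'|-n|I|\le n\theta_n\le1.$$

If $|S|\le\delta n/4$, every interval $[m,m+1)$, $m\in\mathbb Z$, that meets $T$ contains exactly one $Z_t$. The number of $Z_t$ in $I'$ then differs from $|I'|$ by at most 2, so $D_n\le3$. Finally, (2.7) follows from (5.1). ∎

*Remarks 5.1* Theorems 2.1 and 2.3 identify the critical exponent, but they do not decide whether (2.2) is possible with covariances $O(k^{-2})$. Theorem 2.4 uses a different joint law for each $n$. We do not know whether a single stationary associated sequence can satisfy (2.7) for kernel estimators with $w_n\to0$.

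## References

[1] Bagai, I. and Prakasa Rao, B. L. S. (1995). 'Kernel-type density and failure rate estimation for associated sequences', *Ann. Inst. Statist. Math.*, **47**, 253–266.

[2] Ben Abdellah, A., L'Ecuyer, P., Owen, A. B. and Puchhammer, F. (2021). 'Density estimation by randomized quasi-Monte Carlo', *SIAM/ASA J. Uncertain. Quantif.*, **9**, 280–301.

[3] Bulinski, A. and Shashkin, A. (2007). *Limit Theorems for Associated Random Fields and Related Systems*, World Scientific, Singapore.

[4] Castellana, J. V. and Leadbetter, M. R. (1986). 'On smoothed probability density estimation for stationary processes', *Stochastic Process. Appl.*, **21**, 179–193.

[5] Dewan, I. and Prakasa Rao, B. L. S. (1999). 'A general method of density estimation for associated random variables', *J. Nonparametr. Statist.*, **10**, 405–420.

[6] Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019). 'The power of online thinning in reducing discrepancy', *Probab. Theory Related Fields*, **174**, 103–131.

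[7] Esary, J., Proschan, F. and Walkup, D. (1967). 'Association of random variables, with applications', *Ann. Math. Statist.*, **38**, 1466–1474.

[8] Ferrari, P. A. and Martin, J. B. (2007). 'Stationary distributions of multi-type totally asymmetric exclusion processes', *Ann. Probab.*, **35**, 807–832.

[9] Földes, A. and Révész, P. (1974). 'A general method for density estimation', *Studia Sci. Math. Hungar.*, **9**, 81–92.

[10] Henriques, C. and Oliveira, P. E. (2005). 'Exponential rates for kernel density estimation under association', *Statist. Neerlandica*, **59**, 448–466.

[11] Khasminskii, R. Z. (1978). 'A lower bound on the risks of nonparametric estimates of densities in the uniform metric', *Theory Probab. Appl.*, **23**, 794–798.

[12] Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*, Wiley, New York.

[13] Loynes, R. M. (1962). 'The stability of a queue with non-independent inter-arrival and service times', *Proc. Cambridge Philos. Soc.*, **58**, 497–520.

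[14] Masry, E. (2002). 'Multivariate probability density estimation for associated processes: strong consistency and rates', *Statist. Probab. Letters*, **58**, 205–219.

[15] Newman, C. M. (1980). 'Normal fluctuations and the FKG inequalities', *Comm. Math. Phys.*, **74**, 119–128.

[16] Roth, K. F. (1954). 'On irregularities of distribution', *Mathematika*, **1**, 73–79.

[17] Roussas, G. G. (1991). 'Kernel estimates under association: strong uniform consistency', *Statist. Probab. Letters*, **12**, 393–403.
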